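\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{cite}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Ph}{\widehat{\mathbb{P}}}
\newcommand{\rhoh}{\widehat{\rho}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}
\DeclareMathOperator{\CVaR}{CVaR}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Cov}{Cov}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
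\newtheorem{remark}[theorem]{Remark}

\title{The exact asymptotic cost of safety in iterative risk-constrained\\ model predictive control with a nondegenerate optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies a risk-constrained infinite-horizon control task that is repeated while samples of an unknown distribution accumulate. We modify the distributionally robust iterative model predictive control (MPC) scheme of Zolanvari and Cherukuri, keeping the horizon fixed. For continuous problem data on compact sets and a robustly safe initial trajectory, every iteration reaches the target in finite time and the cost never increases. On an event of prescribed probability, the risk constraint holds in all iterations at once. If the optimal cost can be approached by strictly safe, locally controllable trajectories, then on this event the costs converge to the global optimum, without convexity. Suppose also that the constraint function is H\"older continuous and that the optimum is nondegenerate, with a constraint qualification on windows no longer than the horizon. Then the excess cost after $N$ samples, divided by $\sqrt{2\log\log N/N}$, converges in probability on this event to an explicit sum of Lagrange multipliers times standard deviations. For almost every distribution with such an optimum, no scheme that remains safe achieves a smaller constant.
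\end{abstract}

\section{Introduction}

A robot that repeats a task near a randomly moving obstacle learns two things over time: a good path, and the distribution of the obstacle. As long as the distribution is uncertain, the robot must keep a margin from the boundary of its risk constraint, and the margin has a cost. It is natural to ask how small this cost can be, and whether a predictive controller with a fixed horizon can attain it. We answer both questions, to leading order, for problems with a nondegenerate optimum.

\subsubsection*{Literature review}
Learning MPC~\cite{RB} builds its terminal constraint and terminal cost from earlier executions of a task. Zolanvari and Cherukuri~\cite{ZC21} combined it with distributionally robust (DR) constraints on the conditional value-at-risk (CVaR). They establish recursive feasibility, safety of each single iteration with a given probability, and asymptotic convergence of each trajectory to the target. They also state that the cost does not increase if the ambiguity sets are nested and a value function is continuous. Among the questions they leave open are finite-time arrival and how to adapt the ambiguity sets so that the iterations approach the optimum. The extended version~\cite{ZC23} gives conditions for finite-time arrival when the target is locally reachable in one step, and~\cite{ZCW} develops efficient approximations of the constraints. To our knowledge, the question of convergence to the optimum has remained open.

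For known constraints and linear-quadratic problems, \cite{RL} shows that a fixed point of learning MPC is optimal if a linear independence constraint qualification (LICQ) holds on every prediction window. It also shows that the iterations can stall otherwise. Our window condition is modeled on that one. For nonconvex tasks, \cite{HHK} explores finitely many modes and approaches the best of their limiting costs.

On the statistical side, the link between $\chi^2$ ambiguity sets and variance penalties is well known~\cite{MP,DN}. It gives calibrated constraints at a single sample size~\cite{Lam,XSY} and optimal cost predictors under a prescribed decay of the error probability~\cite{BVP}. Bounds that hold at all sample sizes carry an iterated logarithm~\cite{DR,HRMS}. This factor is necessary in sequential testing~\cite{Far} and, up to constants, in time-uniform estimation~\cite{DH}. For a scalar mean, \cite{RM} attains the constant that is best among intervals centered at the sample mean. These results do not determine the closed-loop cost of a controller.

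\subsubsection*{Setup and contributions}
We consider the problem of~\cite{ZC21} with continuous dynamics. We change the scheme by choosing specific ambiguity sets and by adding a deadline, an acceptance threshold, and one extra finite-horizon problem per iteration. As in~\cite{ZC21}, finite-horizon problems are solved to global optimality. We prove four results.

First, given a robustly safe initial trajectory, each iteration ends at the target in finite time, the cost never increases, and all iterations are safe simultaneously on an event of prescribed probability (Proposition~\ref{pr:basic}). No nestedness, reachability or continuity of a value function is assumed. Second, under a strict feasibility and local controllability condition, the costs converge on that event to the global optimum $J^*$ (Theorem~\ref{th:global}). Third, if in addition the constraint function is H\"older, the optimum is nondegenerate and the window condition holds, then the cost $J^{(N)}$ after $N$ samples satisfies
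\begin{equation}\label{eq:intro}
\frac{J^{(N)}-J^*}{a_N}\to\Lambda, \qquad a_N:=\sqrt{\frac{2\log\log N}{N}},
\end{equation}
in probability on that event, with $\Lambda$ given by~\eqref{eq:Lambda} (Theorem~\ref{th:rate}). Fourth, for almost every distribution with such an optimum, no safe scheme improves on $\Lambda$, whatever its horizon or computing power (Theorem~\ref{th:lower}). The rate is asymptotic, and we do not bound the time needed to approach it.

\section{Preliminaries}

\subsubsection*{Notation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $\ell^2$ norm of a sequence, and $[\,\cdot\,]_+$ for the componentwise positive part. The space $C(\WW)$ of continuous functions on a compact set $\WW$ carries the norm $\|\cdot\|_\infty$. The mean and standard deviation of a function $\psi$ under a distribution $\mu$ are $\mu\psi$ and $\sd_\mu(\psi)$. Probability over the data is denoted $\Pr$. We say $Y_N\to Y$ \emph{in probability on} an event $E$ if $\Pr(E\cap\{|Y_N-Y|>\eta\})\to0$ for every $\eta>0$. The constant $C$ may change from line to line.

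\subsubsection*{Conditional Value-at-Risk}
For $\beta\in(0,1)$ and a bounded random variable $Z$,
\[
\CVaR^\mu_\beta[Z]=\min_{s\in\real}\bigl\{s+\beta^{-1}\mu[Z-s]_+\bigr\},
\]
and the minimizers are the $(1-\beta)$-quantiles of $Z$~\cite{RU}.

\subsubsection*{Empirical Bernstein inequality}
Let $\Ph$ be the empirical distribution of $n\ge2$ independent samples from $\Pb$. Let $\psi$ take values in an interval of length $B$, and let $\ell>0$. By~\cite[Theorem 4]{MP}, with probability at least $1-2e^{-\ell}$,
\begin{equation}\label{eq:MP}
\Pb\psi\le\Ph\psi+\sd_{\Ph}(\psi)\sqrt{\frac{2\ell}{n-1}}+\frac{7B\ell}{3(n-1)}.
\end{equation}

\section{Problem Statement}

Let $\XX\subset\real^{n_x}$, $\UU\subset\real^{n_u}$ and $\WW\subset\real^{n_w}$ be compact, with $0\in\UU$. The dynamics $f$, the stage cost $r:\XX\times\UU\to[0,\infty)$ and the constraint function $g:\XX\times\WW\to\real$ are known and continuous. The start $x_S$ and the target $x_F$ are distinct points of $\XX$. We assume that $f(x_F,0)=x_F$ and that $r$ vanishes exactly at $(x_F,0)$. The uncertainty $w$ has an unknown distribution $\Pb$ on $\WW$, and the risk of a state is $\rho(x):=\CVaR_\beta^\Pb[g(x,w)]$. Writing $z=(z_t)_{t\ge0}$ with $z_t=(x_t,u_t)$, the problem is
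\begin{equation}\label{eq:P}
\begin{aligned}
J^*:=\inf\quad & J(z):=\textstyle\sum_{t=0}^\infty r(x_t,u_t)\\
\text{s.t.}\quad & x_0=x_S,\quad x_{t+1}=f(x_t,u_t),\quad z_t\in\XX\times\UU,\quad \rho(x_t)\le\delta\qquad\forall t\ge0.
\end{aligned}
\end{equation}
Information on $\Pb$ comes from a sequence of independent samples. The first $N_0\ge0$ are given, and one more is revealed at each time-step of each iteration. We denote by $J^{(N)}$ the cost of the last iteration completed when $N$ samples have been revealed, with $J^{(N)}=\infty$ if there is none.

Let $\GG:=[\min g,\max g]$ and fix $B>0$ with $B\ge(\max g-\min g)/\beta$. The functions
\[
\psi_{x,s}(w):=s+\beta^{-1}[g(x,w)-s]_+,\qquad (x,s)\in\XX\times\GG,
\]
form a compact set $\Psi\subset C(\WW)$ and take values in one interval of length $B$. For $\eps\ge0$, define the \emph{inflated risk}
\[
R_\eps(x):=\min_{s\in\GG}\bigl\{\Pb\psi_{x,s}+\eps\sd_\Pb(\psi_{x,s})\bigr\}.
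\]
It is continuous, $R_0=\rho$, and
\begin{equation}\label{eq:Rbounds}
\rho\le R_\eps\le\rho+B\eps,\qquad R_\eps(x)\le\max_{w\in\WW}g(x,w).
\end{equation}
For the last bound, take $s=\max_w g(x,w)$. The controller does not know $R_\eps$. We use it because, to leading order, $\{R_{a_N}\le\delta\}$ turns out to be the region that can be used safely after $N$ samples.

\section{Monotone Distributionally Robust Iterative MPC}

We describe the components of the scheme and then assemble them in Algorithm~\ref{alg}.

\subsection{Components of the Iterative Framework}

\subsubsection{Trajectories}
A \emph{route} is a sequence $z$ in $\XX\times\UU$ that obeys the dynamics and equals $(x_F,0)$ from some time on. The first such time is its length $T(z)$. The tail $z_{t:}:=(z_t,z_{t+1},\dots)$ of a route is a route. The following is the initialization used in~\cite{ZC21}.

\begin{assumption}[Robust initial trajectory]\label{as:init}
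A route $z^0$ from $x_S$ is given whose states satisfy $g(x,w)\le\delta$ for all $w\in\WW$.
\end{assumption}

\subsubsection{Data and Ambiguity Sets}
The number of samples at the end of an iteration depends on the data. We therefore update the ambiguity set only at deterministic sample sizes, and divide the error probability among them as in~\cite{DR,HRMS}. Given a confidence level $\zeta\in(0,1)$, define for $k\ge1$
\[
n_k:=\bigl\lceil e^{k/\log(k+2)}\bigr\rceil,\qquad
\alpha_k:=\frac{1-\zeta}{\log_2(k+1)}-\frac{1-\zeta}{\log_2(k+2)},
\]
\[
\ell_k:=\log\frac{3}{\alpha_k},\qquad
\eps_k:=\sqrt{\frac{2(\ell_k+\sqrt{\ell_k})}{n_k-1}}.
\]
Then $\sum_k\alpha_k=1-\zeta$ and $\ell_k>1$. Moreover, $n_{k+1}/n_k\to1$ and $\ell_k\sim\log k\sim\log\log n_k$, so $\eps_k\sim a_{n_k}$. Let $k(N)$ be the largest $k$ with $n_k\le N$. With $\Ph_k$ the empirical distribution of the first $n_k$ samples, the ambiguity set is the $\chi^2$ ball
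\[
\DD_k:=\bigl\{\phi\,\Ph_k \;:\; \phi\ge0,\ \Ph_k\phi=1,\ \Ph_k(\phi-1)^2\le\eps_k^2\bigr\}.
\]

The ball need not contain $\Pb$, and we add a deterministic back-off. For $i\ge0$, let $\Psi_i\subset\Psi$ be a smallest set whose closed balls of radius $B2^{-i}$ cover $\Psi$. Let $M_i$ be its cardinality, so that $M_0=1$. Put
\[
\Delta(n,\ell,i):=B\min_{i\le I\le i+n}\Bigl\{2^{1-I}+\sum_{m=i+1}^{I}2^{2-m}\sqrt{(\ell+m+\log M_m)/n}\Bigr\}.
\]
Let $i_k$ be the largest integer $i\le\ell_k$ with $\log M_i\le\sqrt{\ell_k}$. The back-off and the \emph{risk bound} are
\begin{align*}
b_k&:=3B\eps_k^2+2^{1-i_k}B\eps_k+\Delta(n_k,\ell_k,i_k)+B\ell_k^{1/4}n_k^{-1/2},\\
\rhoh_k(x)&:=\max_{\mu\in\DD_k}\CVaR^\mu_\beta[g(x,w)]+b_k.
\end{align*}

\subsubsection{Sampled safe set}
We store a finite set $\Ss$ of routes that is closed under taking tails. Nothing is ever removed from it. With $N$ samples, the set $\CC$ of \emph{certified states} consists of the states of the stored routes and, if $N\ge n_1$, all $x\in\XX$ with $\rhoh_{k(N)}(x)\le\delta$.

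\subsubsection{DR Risk-constrained Finite-Horizon Problem}
Fix a horizon $K\ge1$. Given a state $x$ and a remaining time $D$, consider the problem over routes
\begin{equation}\label{eq:FH}
\begin{aligned}
\min\quad & \textstyle\sum_{t=0}^{K-1}r(x_t,u_t)+J(z_{K:})\\
\text{s.t.}\quad & x_0=x,\quad x_0,\dots,x_{K-1}\in\CC,\quad z_{K:}\in\Ss,\quad T(z)\le D.
\end{aligned}
\end{equation}
Its decision variables are $K$ inputs and one stored route, whose cost is the terminal cost. If the problem is feasible, a minimizer exists by compactness. Ties are broken by a fixed measurable rule.

\subsubsection{Deadline, threshold and probes}
With $N$ samples, the deadline and the acceptance threshold are
\[
H(N):=T(z^0)+K+\lceil\log^2(N+1)\rceil,\qquad \tau(N):=(N+1)^{-2/3}.
\]
We also fix \emph{probes} $\tilde x_1,\tilde x_2,\ldots\in\XX$ that enter every nonempty relatively open subset of $\XX$ infinitely often.

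\subsection{The Iterative Framework}

\begin{quote}
\emph{[Informal description of Algorithm~\ref{alg}]:} An iteration first solves~\eqref{eq:FH} from a probe and stores the result. This is only a computation, and the system does not move to the probe. The previous trajectory then serves as the plan. At each time-step the controller solves~\eqref{eq:FH}, and it changes the plan only if this saves at least $\tau$. The iteration ends when the plan has been carried out.
\end{quote}

\begin{algorithm}[htb]
\DontPrintSemicolon
\caption{Monotone DR iterative MPC}\label{alg}
$\Ss\gets$ the tails of $z^0$\;
\For{$j=1,2,\dots$}{
 Form $\CC$ with $N_{j-1}$ samples; $H\gets H(N_{j-1})$; $\tau\gets\tau(N_{j-1})$\;
 If~\eqref{eq:FH} is feasible for $(x,D)=(\tilde x_j,H)$, add the tails of its minimizer to $\Ss$\;
 $z\gets z^{j-1}$; $t\gets0$\;
 \While{$t<T(z)$}{
  Let $z'$ be the minimizer of~\eqref{eq:FH} for $(x,D)=(x_t,H-t)$\;
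  If $J(z')\le J(z_{t:})-\tau$, replace $z_{t:}$ by $z'$\;
  Apply the input $u_t$ of $z$; record one sample; $t\gets t+1$\;
 }
 $z^j\gets z$; $T_j\gets t$; $N_j\gets N_{j-1}+T_j$; add the tails of $z^j$ to $\Ss$\;
}
\end{algorithm}

\begin{remark}[Origin of the ingredients]
Restricting terminal states by their time-to-go appears in~\cite{RBmin}. Retaining a feasible plan is the idea of suboptimal MPC~\cite{SMR}, and the threshold is the sufficient decrease rule of direct search~\cite{KLT}. The probes follow the enlargement of safe sets in~\cite{RL,ABC} and sampling-based optimal planning~\cite{KF}.
\end{remark}

\section{Properties of Monotone DR Iterative MPC}

We begin with the risk bounds. For large $N$, put $N':=N-\lceil N^{3/4}\rceil$ and let $\gamma_N$ be the smallest $\gamma\ge0$ such that, on $\XX$,
\begin{equation}\label{eq:gamma}
\rhoh_k\ge R_{a_N}-\gamma\ \text{ for all }k\le k(N),\qquad
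\rhoh_k\le R_{a_N}+\gamma\ \text{ for }k(N')\le k\le k(N).
\end{equation}
We call $g$ \emph{H\"older} if $|g(x,w)-g(x',w)|\le C|x-x'|^\vartheta$ for some $\vartheta>0$ and all $x,x',w$.

\begin{proposition}[Validity and accuracy of the risk bounds]\label{pr:stat}
For every $\Pb$ there is an event $E$ with $\Pr(E)\ge\zeta$ such that:
\begin{enumerate}
\item On $E$, we have $\rhoh_k\ge\rho$ for all $k$, and $\rhoh_k\to\rho$ uniformly.
\item If $g$ is H\"older, then $\gamma_N=O(a_N)$ on $E$, and $\gamma_N/a_N\to0$ in probability on $E$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $\sd_k$ for the standard deviation under $\Ph_k$. For $\psi\in\Psi$ and $\mu\in\DD_k$, the Cauchy--Schwarz inequality gives $\mu\psi\le\Ph_k\psi+\eps_k\sd_k(\psi)$. The admissible density
\[
\phi=1+\eps_k(\psi-\Ph_k\psi)/\max\{\sd_k(\psi),B\eps_k\}
\]
attains this bound up to $B\eps_k^2$ (compare~\cite{DN}). Since $\mu\psi_{x,s}$ is convex in $s$ and linear in $\mu$, the minimax theorem yields
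\begin{equation}\label{eq:chi}
b_k-B\eps_k^2\ \le\ \rhoh_k(x)-\min_{s\in\GG}\bigl\{\Ph_k\psi_{x,s}+\eps_k\sd_k(\psi_{x,s})\bigr\}\ \le\ b_k.
\end{equation}

Next we use a standard chaining argument. Fix $\ell\ge1$ and $i\ge0$, and let $I$ attain the minimum in $\Delta(n_k,\ell,i)$. For $i<m\le I$, link each element of $\Psi_m$ to a nearest element of $\Psi_{m-1}$. The difference along a link has norm at most $B2^{1-m}$. By Hoeffding's inequality, its empirical and true means differ by more than $B2^{2-m}\sqrt{(\ell+m+\log M_m)/n_k}$ with probability at most $e^{-\ell-m}/M_m$. Given $\psi\in\Psi$, pass to a nearest element of $\Psi_I$ and follow the links. Thus, with probability at least $1-e^{-\ell}$, every $\psi\in\Psi$ has some $\varphi\in\Psi_i$ with
\begin{equation}\label{eq:chain}
\|\psi-\varphi\|_\infty\le B2^{1-i},\qquad |(\Ph_k-\Pb)(\psi-\varphi)|\le\Delta(n_k,\ell,i).
\end{equation}

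(i) Use~\eqref{eq:chain} with $(\ell,i)=(\ell_k,i_k)$. Apply~\eqref{eq:MP} with $\ell=\ell_k+\sqrt{\ell_k}$ to each of the at most $e^{\sqrt{\ell_k}}$ elements of $\Psi_{i_k}$. With probability at least $1-3e^{-\ell_k}=1-\alpha_k$, all $\psi\in\Psi$ then satisfy
\[
\Pb\psi\le\Ph_k\psi+\eps_k\sd_k(\psi)+2^{1-i_k}B\eps_k+\tfrac76B\eps_k^2+\Delta(n_k,\ell_k,i_k).
\]
Let $E$ be the event that this holds for all $k$, so $\Pr(E)\ge\zeta$. We remove null sets from $E$ below without comment. By~\eqref{eq:chi}, on $E$,
\begin{equation}\label{eq:margin}
\rhoh_k\ge\rho+Bn_k^{-1/2}\qquad\text{for all }k.
\end{equation}
Since $\Psi$ is compact, the strong law of large numbers shows that
\[
Z_k:=\sup_{\psi\in\Psi}|(\Ph_k-\Pb)\psi|\qquad\text{and}\qquad Z_k':=\sup_{\psi\in\Psi}|\sd_k(\psi)-\sd_\Pb(\psi)|
\]
tend to zero almost surely. Also $i_k\to\infty$ and $\Delta(n_k,\ell_k,i_k)\le B2^{1-i_k}$, so $b_k\to0$. Uniform convergence now follows from
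\begin{equation}\label{eq:crude}
\rhoh_k\le\rho+Z_k+B\eps_k+b_k.
\end{equation}

(ii) If $g$ is H\"older, then $\log M_i\le C(i+1)$. Hence $i_k\ge\sqrt{\ell_k}/C$ for large $k$, and taking $I=i+n$ gives $\Delta(n,\ell,i)\le C2^{-i}\sqrt{(\ell+i)/n}$. It follows that $b_k=o(\eps_k)$. Using~\eqref{eq:chain} with $i=0$, and Hoeffding's inequality for the single element of $\Psi_0$, we get
\begin{equation}\label{eq:Z}
\Pr\bigl(Z_k>C\sqrt{\ell/n_k}\bigr)\le2e^{-\ell}\qquad\text{for all }\ell\ge1.
\end{equation}
With $\ell=\ell_k$, the Borel--Cantelli lemma gives $Z_k=O(\eps_k)$ almost surely. For $k(N')\le k\le k(N)$ we have $n_k\sim N$ and $\eps_k\sim a_N$. So~\eqref{eq:Rbounds}, \eqref{eq:margin} and~\eqref{eq:crude} imply $\gamma_N=O(a_N)$ on $E$.

For the last claim, let $L_N:=\log\log N\ge2$, and call $k\le k(N)$ \emph{recent} if $n_k>N/L_N^2$. If $k\le k(N)$ is not recent, then~\eqref{eq:margin} gives $\rhoh_k\ge\rho+Ba_N\ge R_{a_N}$. For recent $k$ we have $\ell_k\sim L_N$ and $\log(n_{k+1}/n_k)\sim1/L_N$, uniformly. There are therefore $O(L_N\log L_N)$ recent indices. By~\eqref{eq:Z} with $\ell=L_N^{1/4}$, with probability tending to one they all satisfy
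\[
Z_k\le CL_N^{1/8}n_k^{-1/2}\le b_k-B\eps_k^2.
\]
Assume this is so. Recent indices have $\eps_k\ge(1-o(1))a_N$, and~\eqref{eq:chi} gives
\[
\rhoh_k(x)\ge\min_{s\in\GG}\{\Pb\psi_{x,s}+\eps_k\sd_k(\psi_{x,s})\}\ge R_{a_N}(x)-a_N(Z_k'+o(1)).
\]
For $k(N')\le k\le k(N)$, it also gives $\rhoh_k\le R_{a_N}+2b_k+\eps_kZ_k'+B|\eps_k-a_N|$. Both errors are $o(a_N)$.
\end{proof}

From now on, $E$ denotes this event. The next result strengthens the three guarantees of~\cite{ZC21}.

\begin{proposition}[Feasibility, finite-time arrival, monotonicity and safety]\label{pr:basic}
Let Assumption~\ref{as:init} hold and let $K\ge1$. For every realization of the data, problem~\eqref{eq:FH} is feasible at each time-step of Algorithm~\ref{alg}, iteration $j$ ends at $x_F$ after $T_j\le H(N_{j-1})=O(\log^2 j)$ steps, and $J(z^j)\le J(z^{j-1})$. On $E$, and hence with probability at least $\zeta$, we have $\rho(x^j_t)\le\delta$ for all $j$ and $t$.
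\end{proposition}

\begin{proof}
We show by induction that the tail $z_{t:}$ of the current plan is feasible for~\eqref{eq:FH} with $(x,D)=(x_t,H-t)$. At $t=0$ this holds because $z^{j-1}$ is stored and the deadline never decreases. A replacement preserves the property. Finally, if a route is feasible for $D\ge1$, then its tail after one step is feasible for $D-1$, because $\Ss$ is closed under taking tails and stored states are certified.

In particular $T(z)\le H$ throughout, so $1\le T_j\le H(N_{j-1})$. This recursion gives $N_j=O(j^2)$, and so $H(N_{j-1})=O(\log^2j)$. The plan starts with cost $J(z^{j-1})$, and each replacement lowers its cost. Every stored state either lies on $z^0$ or satisfies $\rhoh_k\le\delta$ for some $k$. Safety thus follows from Assumption~\ref{as:init} and Proposition~\ref{pr:stat}(i).
\end{proof}

We turn to convergence across iterations. A piece $(x_p,u_p,\dots,u_{q-1},x_q)$ of a route is \emph{steerable} if, for every $\eta>0$, any two points of $\XX$ close enough to $x_p$ and $x_q$ are joined in $q-p$ steps by a trajectory in $\XX\times\UU$ that stays within $\eta$ of the piece. For a controllable linear system, this holds for any piece in the interior of $\XX\times\UU$ that is at least as long as the controllability index.

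\begin{assumption}[Strict feasibility and local controllability]\label{as:steer}
For every $\eta>0$ there is a route $\bar z$ from $x_S$ with $J(\bar z)\le J^*+\eta$ and $\rho(\bar x_t)<\delta$ for all $t\ge1$. Further, there are times $0=t_0<\dots<t_m$ with $t_m\ge T(\bar z)$ that cut $\bar z$ into steerable pieces of at most $K$ steps.
\end{assumption}

\begin{theorem}[Convergence to the global optimum]\label{th:global}
Under Assumptions~\ref{as:init} and~\ref{as:steer}, $J(z^j)\to J^*$ on $E$.
\end{theorem}

\begin{proof}
On $E$ every $z^j$ is feasible for~\eqref{eq:P}, so $J(z^j)\ge J^*$. Take $\bar z$ as in Assumption~\ref{as:steer}. We claim that, for $1\le i\le m$ and every $\eta'>0$, the set $\Ss$ eventually contains a route that starts within $\eta'$ of $\bar x_{t_i}$ and costs at most $J(\bar z_{t_i:})+\eta'$. For $i=m$, the constant route at $x_F$ does this.

Suppose the claim holds for $i+1$. By steerability and continuity, there are a neighborhood of $\bar x_{t_i}$ in $\XX$ of radius less than $\eta'$, a route $z''$ that is eventually stored, and a number $\delta'<\delta$ with the following property. Every point of the neighborhood can be joined to the start of $z''$ in at most $K$ steps, through states with $\rho\le\delta'$, so that the combined route costs at most $J(\bar z_{t_i:})+\eta'$. For large $j$ these states are certified, by Proposition~\ref{pr:stat}(i), and $H\ge K+T(z'')$. The combined route is then feasible for~\eqref{eq:FH}. Some later probe lies in the neighborhood, and the route stored for it proves the claim for $i$.

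The same construction applies to the first piece, starting from the stored state $x_S$. So for large $j$, the value of~\eqref{eq:FH} at $t=0$ is at most $J(\bar z)+\eta'$. Hence $J(z^j)\le J^*+\eta+\eta'+\tau(N_{j-1})$. Since $\tau(N_{j-1})\to0$ and $\eta,\eta'$ are arbitrary, the result follows.
\end{proof}

For the rate we need regularity at the optimum. The problem may still be nonconvex, and $\rho$ may have kinks.

\begin{assumption}[Nondegenerate optimum]\label{as:nondeg}\leavevmode
\begin{enumerate}
\item Problem~\eqref{eq:P} has a solution $z^*$ of finite cost, and for some $c_0>0$ all feasible $z$ satisfy $J(z)\ge J^*+c_0\|z-z^*\|^2$.
\item The maps $f$ and $r$ are $C^2$ near $(x_F,0)$ and near each $z_t^*$. The point $(x_F,0)$ is interior to $\XX\times\UU$, with $\rho(x_F)<\delta$ and $\nabla^2r(x_F,0)\succ0$. The linearization of $f$ there is controllable in $K-1$ steps.
\item Near each $x_t^*$ with $t\ge1$, and near each $u_t^*$, the sets $\XX$ and $\UU$ are given by finitely many $C^2$ inequalities (none at interior points). If $t\ge1$ and $\rho(x_t^*)=\delta$, then near $x_t^*$ the risk $\rho$ is a maximum of finitely many $C^2$ functions, and $g(x_t^*,w)$ has a unique $(1-\beta)$-quantile $s_t$.
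\end{enumerate}
\end{assumption}

Finite cost implies $z_t^*\to(x_F,0)$, so finitely many inequalities are active at $z^*$. We list them as $c_m(z)\le0$, with one entry $\rho_m(x_t)-\delta$ for each active piece $\rho_m$ of the risk. Each $c_m$ depends on a single input $u_t$ or on a single state $x_t$ with $t\ge1$. Let $e_t(z):=f(x_t,u_t)-x_{t+1}$.

The \emph{variables} of a time interval $[p,q]$ are $u_p,\dots,u_{q-1}$ and $x_{p+1},\dots,x_{q-1}$. Its \emph{constraints} are $e_p,\dots,e_{q-1}$ and the $c_m$ that depend on one of these variables. The interval is \emph{regular} if the Jacobian at $z^*$ of its constraints with respect to its variables is onto.

\begin{assumption}[Window condition]\label{as:window}
There are intervals $I_i=[p_i,q_i]$, $i\ge0$, called windows, with $p_0=0$, $p_i<p_{i+1}<q_i<q_{i+1}$ and $q_i-p_i\le K$, such that all $I_i$ and all $I_i\cap I_{i+1}$ are regular. For large $i$, we have $p_{i+1}=p_i+1$ and $q_i=p_i+K$.
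\end{assumption}

Late intervals of length $K-1$ or $K$ are regular by Assumption~\ref{as:nondeg}(ii), so this is a finite check. If ordinary LICQ holds, meaning that some interval $[0,q]$ extending beyond all active times is regular, then the condition holds for all large $K$. Indeed, one can fix a large $p_1$ and take $I_0=[0,K]$, followed by all intervals of length $K$ that start at or after $p_1$. Section~\ref{sec:example} has $K=2$.

Under these assumptions the constraints $c_m$ have unique Lagrange multipliers $\lambda_m\ge0$ (see the Appendix). Let $\sigma_m:=\beta^{-1}\sd_\Pb\bigl([g(x_t^*,w)-s_t]_+\bigr)$ if $c_m$ is a risk constraint at time $t$, and $\sigma_m:=0$ otherwise. Define
\begin{equation}\label{eq:Lambda}
\Lambda:=\sum_m\lambda_m\sigma_m.
\end{equation}

\begin{theorem}[Exact rate across iterations]\label{th:rate}
Let $g$ be H\"older and let Assumptions~\ref{as:init}, \ref{as:steer}, \ref{as:nondeg} and~\ref{as:window} hold. Then Algorithm~\ref{alg} satisfies $J^{(N)}-J^*=O(a_N)$ on $E$, and $(J^{(N)}-J^*)/a_N\to\Lambda$ in probability on $E$.
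\end{theorem}

\begin{proof}
We work on $E$ and apply Proposition~\ref{pr:local} of the Appendix with $\eps=a_N$ and $\gamma=\gamma_N=O(a_N)$. The routes $z^j$ are feasible for~\eqref{eq:P}, and their costs tend to $J^*$. By~\eqref{eq:Rbounds} and~\eqref{eq:gamma}, all states of $z^j$ satisfy $R_{a_N}\le\delta+\gamma_N$ whenever $N_j\le N$. Proposition~\ref{pr:local}(i) therefore gives
\[
J^{(N)}-J^*-\Lambda a_N\ge-C\gamma_N-o(a_N).
\]

For the upper bound, consider the iterations with $N'\le N_{j-1}<N_j\le N$. There are at least $N^{3/4}/H(N)-2$ of them. Each one in which the plan is replaced lowers the cost by at least $\tau(N)$, and this can happen at most $J(z^0)(N+1)^{2/3}$ times. So for large $N$, one of these iterations, say $j$, has no replacement. Its deadline $H$ and threshold $\tau$ satisfy $H/\log(1/a_N)\to\infty$ and $H\tau=o(a_N)$.

Let $z'$ be a route that differs from $z^j$ only in the variables of a window $[p,q]\subset[0,H]$, with $R_{a_N}(x_t')\le\delta-\gamma_N$ for $p<t<q$. By~\eqref{eq:gamma}, these states are certified in iteration $j$. Since $z^j=z^{j-1}$ was already stored and $q-p\le K$, the tail $z'_{p:}$ is feasible for~\eqref{eq:FH} with $(x,D)=(x^j_p,H-p)$. If $p<T(z^j)$, the absence of a replacement at time $p$ gives $J(z')>J(z^j)-\tau$. If $p\ge T(z^j)$, the same holds because $J(z^j_{p:})=0$. Monotonicity and Proposition~\ref{pr:local}(ii) now give
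\[
J^{(N)}-J^*-\Lambda a_N\le J(z^j)-J^*-\Lambda a_N\le C\gamma_N+o(a_N).
\]
Both claims follow from Proposition~\ref{pr:stat}(ii).
\end{proof}

The probes and Assumption~\ref{as:steer} enter this proof only through the fact that $J(z^j)\to J^*$. The rate itself is produced by the receding-horizon steps.

\section{A Lower Bound for All Safe Schemes}

By a \emph{scheme} we now mean any sequence of states $X_0,X_1,\ldots\in\XX$ in which $X_N$ is a measurable function of the first $N$ samples and of an independent random seed. For an iterative controller, $X_N$ is the state at the time-step at which $N$ samples are known, with $X_N=x_S$ for $N<N_0$. A run is \emph{safe} if $\rho(X_N)\le\delta$ for all $N$.

No bound can hold for every $\Pb$, since a scheme may guess $\Pb$ correctly. As in Le Cam's treatment of superefficiency~\cite{LC}, we exclude a null set of distributions. Fix a distribution $\Pb_0$ on $\WW$. For $h\in C(\WW)$, let $\Pb_h$ have density proportional to $e^h$ with respect to $\Pb_0$. We write $\Pr_h$, $\rho_h$, $R^h_\eps$ and $\sd_h$ for the objects that correspond to $\Pb=\Pb_h$.

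A Borel probability measure $\Pi$ on $C(\WW)$ is \emph{smooth} if there is a dense sequence $v_1,v_2,\dots$ in $C(\WW)$ such that, for each $i$, the translate of $\Pi$ by $\eps v_i$ tends to $\Pi$ in total variation as $\eps\to0$. One example is the law of $\sum_i\theta_iv_i$, where the $\theta_i$ are independent and uniform on sufficiently short intervals around zero. It can be confined to any neighborhood of $h=0$. If $\WW$ is finite, every $\Pi$ with a density is smooth, and the theorem below covers Lebesgue-almost every distribution on $\WW$.

Let $\Theta_h:=\inf\{N:\rho_h(X_N)>\delta\}$ be the first time at which the scheme is unsafe for $\Pb_h$. The next lemma shows that a safe run must also respect nearby distributions for a long time. Like the bounds in~\cite{Far,DH}, it accumulates error probabilities over many scales.

\begin{lemma}[Safety for nearby distributions]\label{le:near}
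Let $\Pi$ be smooth, let $v$ be one of the $v_i$, and let $\kappa\in(0,1)$. For $k\ge2$, write $N=2^k$ and $\eps=a_N$. For every scheme, the numbers
\[
\int_{\{\sd_h(v)\le\kappa\}}\Pr\nolimits_h\bigl(\Theta_h=\infty,\ \Theta_{h+\eps v}\le N\bigr)\,\Pi(dh)
\]
tend to zero in Ces\`aro mean as $k\to\infty$.
\end{lemma}

\begin{proof}
Fix $n$ and let $m_k:=\lfloor2^k/k\rfloor$. We split according to the value of $\Theta_{h+\eps v}$.

\emph{Values at most $n$.} For a fixed outcome, the set $O:=\{h:\Theta_h\le n\}$ is open. We have
\[
\Pi(h\notin O,\ h+\eps v\in O)=\bigl[\Pi(h+\eps v\in O)-\Pi(O)\bigr]+\Pi(h\in O,\ h+\eps v\notin O).
\]
The first term tends to zero by smoothness, and the second because $O$ is open. The joint law of $h$, the seed and the first $n$ samples is absolutely continuous with respect to $\Pi\otimes\Pr_0$. By dominated convergence, this part tends to zero as $k\to\infty$.

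\emph{Values in $(n,m_k]$.} On the first $m_k$ samples, the relative entropy of $\Pr_h$ with respect to $\Pr_{h+\eps v}$ is
\[
m_k\log\Pb_he^{\eps(v-\Pb_hv)}\le m_k\eps^2\|v\|_\infty^2/2\to0.
\]
By Pinsker's inequality, we may replace $\Pr_h$ by $\Pr_{h+\eps v}$ at a cost $o(1)$. By smoothness, this part is then at most $\int\Pr_h(n<\Theta_h<\infty)\,\Pi(dh)+o(1)$. The integral tends to zero as $n\to\infty$.

\emph{Values in $(m_k,N]$.} Let $\sd_h(v)\le\kappa$. Under $\Pr_h$, the log-likelihood ratio of $\Pr_h$ to $\Pr_{h+\eps v}$ on $N$ samples has mean
\[
N\eps^2\sd_h(v)^2/2+O(N\eps^3)\le\kappa^2\log k+o(1)
\]
and variance $N\eps^2\sd_h(v)^2\le2\log k$. By Chebyshev's inequality, it exceeds $\kappa\log k$ with probability $o(1)$, uniformly in such $h$. The integrand of this part is thus at most
\[
\min\{1,k^\kappa Q_k(h+\eps v)\}+o(1),\qquad Q_k(h):=\Pr\nolimits_h(m_k<\Theta_h\le2^k).
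\]
The minimum is bounded by one, so smoothness shows that its integral is at most $k^\kappa\int Q_k\,d\Pi+o(1)$. An integer $T$ lies in $(m_k,2^k]$ only if $T\le2^k<kT$. This holds for at most $1+\log_2M$ indices $k\le M$. Hence
\[
\sum_{k\le M}k^\kappa Q_k(h)\le M^\kappa(1+\log_2M)=o(M),
\]
and this part tends to zero in Ces\`aro mean. Adding the three parts and letting $n\to\infty$ completes the proof.
\end{proof}

\begin{theorem}[Optimality of the margin and of the constant]\label{th:lower}
Fix a scheme, a smooth $\Pi$, and a set $\KK\subset\mathbb N$ of positive upper density. There is a deterministic infinite set $\KK'\subset\KK$ with the following property. For $\Pi$-almost every $h$ and $\Pb=\Pb_h$, almost every safe run satisfies the following as $N=2^k\to\infty$ with $k\in\KK'$.
\begin{enumerate}
\item $\max_{n\le N}R_{a_N}(X_n)\le\delta+o(a_N)$.
\item If the iterations of the scheme are routes from $x_S$, and Assumptions~\ref{as:nondeg} and~\ref{as:window} hold for this $\Pb$ and some $K$, then $\liminf\,(J^{(N)}-J^*)/a_N\ge\Lambda$.
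\end{enumerate}
\end{theorem}

\begin{proof}
Fix $\eta>0$. For $m\ge2$, let $F_m$ be the set of $h$ such that, for all $x\in\XX$ and $\eps\in(0,1/m]$, some $i\le m$ satisfies
\[
\sd_h(v_i)\le1-1/m\qquad\text{and}\qquad\rho_{h+\eps v_i}(x)\ge R^h_\eps(x)-\eta\eps.
\]
These sets are closed and increasing. We first show that they cover $C(\WW)$.

Fix $h$ and $\eta'>0$, and take covariances under $\Pb_h$. Let $V$ be the convex hull of the functions $\varphi/(\sd_h(\varphi)+\eta')$, where $\varphi$ ranges over a finite $\eta'$-net of $\Psi$. Then $V$ is compact, $\sd_h<1$ on $V$, and
\[
\max_{v\in V}\Cov(\psi,v)\ge\sd_h(\psi)-3\eta'\qquad\text{for all }\psi\in\Psi.
\]
For small $\eps$ and $v\in V$, the quantity $\Pb_h\psi_{x,s}+\eps\Cov(\psi_{x,s},v)$ is the mean of $\psi_{x,s}$ under the probability measure $(1+\eps(v-\Pb_hv))\Pb_h$. It is therefore convex in $s$, and it is affine in $v$. By the minimax theorem,
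\[
\max_{v\in V}\min_{s\in\GG}\bigl\{\Pb_h\psi_{x,s}+\eps\Cov(\psi_{x,s},v)\bigr\}\ge R_\eps^h(x)-3\eta'\eps.
\]
Finitely many $v_i$ with $\sd_h(v_i)<1$ approximate $V$ within $\eta'$, and this changes the covariances by at most $B\eta'$. For these $v_i$, we have $\Pb_{h+\eps v_i}\psi=\Pb_h\psi+\eps\Cov(\psi,v_i)+O(\eps^2)$ uniformly on $\Psi$. So for all small $\eps$ and all $x$, one of them has $\rho_{h+\eps v_i}(x)\ge R^h_\eps(x)-(4+B)\eta'\eps$. Taking $\eta'=\eta/(4+B)$ shows that $h$ lies in some $F_m$.

Now let $N=2^k$ and
\[
\pi_k(\eta):=\int\Pr\nolimits_h\Bigl(\Theta_h=\infty,\ \max_{n\le N}R^h_{a_N}(X_n)>\delta+\eta a_N\Bigr)\,\Pi(dh).
\]
If $h\in F_m$ and $a_N\le1/m$, this event implies $\Theta_{h+a_Nv_i}\le N$ for some $i\le m$ with $\sd_h(v_i)\le1-1/m$. By Lemma~\ref{le:near}, the Ces\`aro means of $\pi_k(\eta)$ have upper limit at most $1-\Pi(F_m)$. As $m$ is arbitrary, they tend to zero. Since $\KK$ has positive upper density, we can choose $k_1<k_2<\cdots$ in $\KK$ with $\pi_{k_l}(1/l)\le2^{-l}$. Let $\KK'$ consist of these indices. The Borel--Cantelli lemma under the joint law of $h$ and the run proves~(i).

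For~(ii), take a safe run that satisfies~(i). Its completed iterations are feasible for~\eqref{eq:P}. The states of those completed by time $N$ satisfy $R_{a_N}\le\delta+o(a_N)$, including $x_F$, because $\rho(x_F)<\delta$. If the lower limit were less than $\Lambda$, then $J^{(N)}\to J^*$ along a subsequence that attains it. This contradicts Proposition~\ref{pr:local}(i) with $\eps=a_N$ and $\gamma=o(\eps)$.
\end{proof}

\begin{remark}[What is matched]
Part~(ii) rules out, at almost every distribution that it covers, a limit smaller than $\Lambda$ in~\eqref{eq:intro} on any set of safe runs of positive probability. Part~(i) needs no regularity. Together with Proposition~\ref{pr:stat}(ii), it shows that for H\"older $g$ the risk margin of Algorithm~\ref{alg} is optimal to leading order at almost every distribution, even if the optimum is degenerate. Safety in all iterations is also implicit in~\cite{ZC21}. If all ambiguity sets are nested, as its monotonicity result requires, and each contains $\Pb$ with probability at least $\zeta$, then so does their intersection.
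\end{remark}

\section{Example}\label{sec:example}

We check that the hypotheses of Theorems~\ref{th:rate} and~\ref{th:lower} can hold together for every $h$, with a short horizon and $\Lambda>0$. Let $x=(x^{(1)},x^{(2)})$, $f(x,u)=x+u$, $\XX=\UU=[-4,4]^2$, $x_S=(1,1)$, $x_F=0$ and $K=2$. Take
\[
r(x,u)=\tfrac12(x^{(1)})^2+\tfrac94(x^{(2)})^2+|u|^2,\qquad g(x,w)=x^{(1)}-x^{(2)}+w,\qquad\delta=\tfrac1{10}.
\]
Let $\Pb$ have a positive continuous density on $\WW=[0,1/20]$. These are the distributions $\Pb_h$ for uniform $\Pb_0$.

The one-step route $z^0$ to the origin is robustly and strictly safe. It costs $19/4$, so the box constraints are inactive on all trajectories of no greater cost. The cost is a strongly convex quadratic and the feasible set is closed and convex, which gives a solution $z^*$ and quadratic growth. The risk is affine and the quantile is unique, so Assumption~\ref{as:nondeg} holds. The windows $[i,i+2]$ satisfy Assumption~\ref{as:window}, since the system is fully actuated and $\nabla\rho\neq0$. For Assumption~\ref{as:steer}, follow $z^*$, jump to the origin at a late time, and take a convex combination with $z^0$. One-step pieces of this route are steerable.

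Without constraints, the optimal states are $(2^{-t},4^{-t})$, which violate the risk constraint at $t=1$. So some multiplier is positive. With $s$ the $(1-\beta)$-quantile of $w$,
\[
\Lambda=\beta^{-1}\sd_\Pb([w-s]_+)\sum_m\lambda_m>0.
\]

\section{Conclusions}

We gave a fixed-horizon DR iterative MPC scheme that, from a robustly safe initial trajectory, arrives in finite time, never increases its cost, and is safe in all iterations with prescribed probability. Under strict feasibility and local controllability, it converges to the global optimum with that probability. For a H\"older constraint function and a nondegenerate optimum that satisfies the window condition, we identified the leading term of its excess cost and showed that no safe scheme improves it, outside a null set of distributions.

Several limitations remain. The results concern the modified scheme and assume global solutions of~\eqref{eq:FH}. The probes may need many iterations to locate the optimum. The back-off $b_k$ is of lower order only by a power of $\log\log N$, so it matters at practical sample sizes. Finite-sample cost bounds and the rate at degenerate optima are not addressed here.

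\begin{thebibliography}{99}\small
\bibitem{RB} U.~Rosolia and F.~Borrelli, ``Learning model predictive control for iterative tasks. A data-driven control framework,'' \emph{IEEE Trans. Automat. Control}, vol.~63, 2018.
\bibitem{ZC21} A.~Zolanvari and A.~Cherukuri, ``Data-driven distributionally robust iterative risk-constrained model predictive control,'' arXiv:2111.12977, 2021.
\bibitem{ZC23} A.~Zolanvari and A.~Cherukuri, ``Iterative risk-constrained model predictive control: A data-driven distributionally robust approach,'' arXiv:2308.11510, 2023.
\bibitem{ZCW} A.~Zolanvari and A.~Cherukuri, ``Wasserstein distributionally robust risk-constrained iterative MPC for motion planning: computationally efficient approximations,'' arXiv:2310.04141, 2023.
\bibitem{RL} U.~Rosolia, Y.~Lian, E.~T. Maddalena, G.~Ferrari-Trecate, and C.~N. Jones, ``On the optimality and convergence properties of the iterative learning model predictive controller,'' arXiv:2010.15153, 2020.
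\bibitem{HHK} W.~Hashimoto, K.~Hashimoto, and M.~Kishida, ``MM-LMPC: Multi-modal learning model predictive control via mode-specific terminal design and bandit-based exploration,'' arXiv:2609.15623, 2026.
\bibitem{MP} A.~Maurer and M.~Pontil, ``Empirical Bernstein bounds and sample variance penalization,'' in \emph{Proc. COLT}, 2009.
\bibitem{DN} J.~Duchi and H.~Namkoong, ``Variance-based regularization with convex objectives,'' \emph{J. Mach. Learn. Res.}, vol.~20, 2019.
\bibitem{Lam} H.~Lam, ``Recovering best statistical guarantees via the empirical divergence-based distributionally robust optimization,'' \emph{Oper. Res.}, vol.~67, 2019.
\bibitem{XSY} S.~Xue, Y.~Sun, and M.~Yurochkin, ``Calibrated data-dependent constraints with exact satisfaction guarantees,'' arXiv:2301.06195, 2023.
\bibitem{BVP} A.~Bennouna and B.~P.~G. Van~Parys, ``Learning and decision-making with data: Optimal formulations and phase transitions,'' arXiv:2109.06911, 2021.
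\bibitem{DR} D.~A. Darling and H.~Robbins, ``Iterated logarithm inequalities,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~57, 1967.
\bibitem{HRMS} S.~R. Howard, A.~Ramdas, J.~McAuliffe, and J.~Sekhon, ``Time-uniform, nonparametric, nonasymptotic confidence sequences,'' \emph{Ann. Statist.}, vol.~49, 2021.
\bibitem{Far} R.~H. Farrell, ``Asymptotic behavior of expected sample size in certain one sided tests,'' \emph{Ann. Math. Statist.}, vol.~35, 1964.
\bibitem{DH} J.~Duchi and S.~Haque, ``An information-theoretic lower bound in time-uniform estimation,'' arXiv:2402.08794, 2024.
\bibitem{RM} A.~Ramdas and D.~Martinez-Taboada, ``Gaussian-efficient nonasymptotic confidence sets for unbounded means,'' arXiv:2610.42058, 2026.
\bibitem{RU} R.~T. Rockafellar and S.~Uryasev, ``Conditional value-at-risk for general loss distributions,'' \emph{J. Banking Finance}, vol.~26, 2002.
\bibitem{RBmin} U.~Rosolia and F.~Borrelli, ``Minimum time learning model predictive control,'' arXiv:1911.09239, 2019.
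\bibitem{SMR} P.~O.~M. Scokaert, D.~Q. Mayne, and J.~B. Rawlings, ``Suboptimal model predictive control (feasibility implies stability),'' \emph{IEEE Trans. Automat. Control}, vol.~44, 1999.
\bibitem{KLT} T.~G. Kolda, R.~M. Lewis, and V.~Torczon, ``Optimization by direct search: New perspectives on some classical and modern methods,'' \emph{SIAM Rev.}, vol.~45, 2003.
\bibitem{ABC} B.~Thananjeyan et al., ``ABC-LMPC: Safe sample-based learning MPC for stochastic nonlinear dynamical systems with adjustable boundary conditions,'' arXiv:2003.01410, 2020.
\bibitem{KF} S.~Karaman and E.~Frazzoli, ``Sampling-based algorithms for optimal motion planning,'' \emph{Int. J. Robot. Res.}, vol.~30, 2011.
\bibitem{LC} L.~Le~Cam, ``On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates,'' \emph{Univ. California Publ. Statist.}, vol.~1, 1953.
\end{thebibliography}

\appendix
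\section{Appendix}

We show here that a route near $z^*$ which cannot be improved within any single window is optimal to first order for the tightened problem. The argument is deterministic. Assumptions~\ref{as:nondeg} and~\ref{as:window} hold throughout.

We write $z=z^*+y$, where $y$ is square summable and has zero initial state. Let $\Phi:=(e,c)$, so that $\Phi(z^*)=0$. Near $z^*$ this map takes values in $\ell^2$ and has a Lipschitz derivative. Put $A:=D\Phi(z^*)$. We first record five facts.

\emph{(F1) The solution $z^*$ converges exponentially.} By Assumption~\ref{as:nondeg}(ii) and compactness, $|x-x_F|^2+|u|^2\le Cr(x,u)$ on $\XX\times\UU$. By the implicit function theorem, any $x$ near $x_F$ can be steered feasibly to $x_F$ at cost at most $C|x-x_F|^2$. So for large $t$, optimality gives $J(z^*_{t:})\le Cr(z_t^*)=C\bigl(J(z^*_{t:})-J(z^*_{t+1:})\bigr)$. The tail costs thus decay geometrically.

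\emph{(F2) The map $A$ has a bounded right inverse.} The Jacobians of the windows and of their overlaps have uniformly bounded right inverses, because for large $i$ they converge to surjective matrices. The variables of an interval affect only the constraints of that interval. Say that window $i$ \emph{owns} $e_t$ and the inequalities on $u_t$ for $p_i\le t<p_{i+1}$, and the inequalities on $x_t$ for $p_i<t\le p_{i+1}$. These are constraints of $I_i$, and every constraint has one owner. To solve $Ay=\omega$, split $\omega$ by owner, solve in each window, and add the solutions. Each time lies in at most $K+1$ windows, so $\|y\|\le C\|\omega\|$. If $\omega$ is supported on the constraints of $[0,q_M]$, then $y$ can be supported on the variables of $[0,q_M]$, by assigning to window $M$ all entries not owned by an earlier window.

\emph{(F3) Multipliers.} By (F2) and the Karush--Kuhn--Tucker theorem, there are unique $\nu\in\ell^2$ and $\lambda\ge0$ such that $L:=J+\langle\nu,e\rangle+\lambda^\top c$ satisfies $\nabla L(z^*)=0$. The Hessian of $L$ is block diagonal in $t$, with bounded and equicontinuous blocks. Hence $\nabla L$ is Lipschitz near $z^*$, and
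\begin{equation}\label{eq:Lag}
|\nabla L(z)_t|\le C|y_t|,\qquad\langle\nabla L(z),y\rangle=2\bigl(L(z)-J^*\bigr)+o(\|y\|^2).
\end{equation}
Whenever $e(z)=0$, we have $J(z)=L(z)-\lambda^\top c(z)$.

\emph{(F4) Corrections within a window.} Let $z$ be near $z^*$ and let $\omega$ be a small vector supported on the constraints of $I_i$. Then some change $y'$ of the variables of $I_i$ has $\Phi(z+y')=\Phi(z)+\omega$ and $\|y'\|\le C|\omega|$, uniformly in $i$. To see this, let $A_i^\dagger$ be the right inverse for the window. The map
\[
\omega'\mapsto\omega'+\omega+\Phi(z)-\Phi(z+A_i^\dagger\omega')
\]
is a $\frac12$-contraction of the ball of radius $2|\omega|$. Its fixed point gives $y'=A_i^\dagger\omega'$.

\emph{(F5) Expansion of the inflated risk.} If $c_m$ is a risk constraint at time $t$, then
\[
R_\eps(x)=\rho(x)+\eps(\sigma_m+o(1))\qquad\text{as }(x,\eps)\to(x_t^*,0).
\]
Indeed, if $s$ and $s'$ attain the minima that define $R_\eps(x)$ and $R_0(x)$, then $\eps\sd_\Pb(\psi_{x,s})\le R_\eps(x)-\rho(x)\le\eps\sd_\Pb(\psi_{x,s'})$. Both $s$ and $s'$ tend to the unique quantile $s_t$.

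\begin{proposition}[From window optimality to the first-order cost]\label{pr:local}
Let Assumptions~\ref{as:nondeg} and~\ref{as:window} hold. Consider sequences, with the index suppressed, of numbers $0<\eps\to0$ and $0\le\gamma=O(\eps)$, and of routes $z$ feasible for~\eqref{eq:P}. Suppose that $J(z)\to J^*$ and $R_\eps(x_t)\le\delta+\gamma$ for all $t$. Put $\Gamma:=J(z)-J^*-\Lambda\eps$.
\begin{enumerate}
\item We have $\Gamma\ge-C\gamma-o(\eps)$.
\item Let integers $H\ge T(z)$ and numbers $\tau>0$ satisfy $H/\log(1/\eps)\to\infty$ and $H\tau=o(\eps)$. Call a route $z'$ admissible if it differs from $z$ only in the variables of one window $[p_i,q_i]\subset[0,H]$ and $R_\eps(x_t')\le\delta-\gamma$ for $p_i<t<q_i$. If $J(z')>J(z)-\tau$ for every admissible $z'$, then $\Gamma\le C\gamma+o(\eps)$.
\end{enumerate}
\end{proposition}

\begin{proof}
We write $\err$ for any quantity of magnitude at most $C\gamma+o(\eps)$. Quadratic growth gives $\|y\|\to0$. Constraints that are inactive at $z^*$ hold near $z^*$ with a margin that is uniform in $t$.

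(i) By (F5), each $c_m(z)\le-\eps\sigma_m+\err$. So the vector with entries $\omega_m:=\min\{\eps\sigma_m,-c_m(z)\}$ equals $\eps\sigma+\err$. Apply (F4) in turn to the finitely many windows that own an inequality. This gives $\tilde z$ with $e(\tilde z)=0$, $c(\tilde z)=c(z)+\omega\le0$ and $\|\tilde z-z\|=O(\eps)$. Thus $\tilde z$ is feasible for~\eqref{eq:P}. By (F3),
\[
J(\tilde z)=J(z)-\lambda^\top\omega+o(\eps)=J^*+\Gamma+\err.
\]
Since $\|\tilde z-z^*\|^2\ge\|y\|^2-o(\eps)$, quadratic growth at $\tilde z$ yields
\begin{equation}\label{eq:growth}
c_0\|y\|^2\le\Gamma+\err.
\end{equation}
This proves~(i).

(ii) Eventually $H=q_M$ for some $M<H$, and every inequality is owned by a window before $M$. By (F5), there is a vector $\bar c=-\eps\sigma+\err$ with the following property. Let $z'$ differ from $z$ only in the variables of one window $I_i$ with $i\le M$. If $e(z')=0$, $\|z'-z^*\|\le\sqrt{\|y\|+\eps}$, and $c_m(z')\le\bar c_m$ for the inequalities of $I_i$, then $z'$ is admissible. Every $z'$ constructed below is within $O(\|y\|+\eps)$ of $z^*$, so the distance condition holds. Define
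\[
\xi:=[\bar c-c(z)]_+=O(\|y\|+\eps),\qquad\chi:=[c(z)-\bar c]_+=\err.
\]
Then $c(z)+\xi-\chi=\bar c$. Let $\chi^i$ be the restriction of $\chi$ to the inequalities of $I_i$.

\emph{Step 1: slack in the constraints with positive multipliers.} Let $\lambda_m>0$ and let window $i$ own $c_m$. Use (F4) to increase $c_m$ by $\xi_m$ and to subtract $\chi^i$, keeping $e=0$. The result $z'$ is admissible, so (F3) gives
\[
-\tau<J(z')-J(z)=-(\lambda_m+o(1))\xi_m+\err.
\]
Hence $\xi_m=\err$. It follows that $\lambda^\top c(z)=-\Lambda\eps+\err$, and so
\begin{equation}\label{eq:LGamma}
L(z)-J^*=\Gamma+\err.
\end{equation}

\emph{Step 2: a direction towards the optimum.} Obtain $y^H$ from $y$ by setting $y_t=0$ for $t\ge H$. As $T(z)\le H$, (F1) gives $\|y-y^H\|=o(\eps)$. Since $Ay=(0,c(z))+O(\|y\|^2)$ and $-c(z)=\xi+O(\eps)$,
\[
A(-y^H)=(0,\xi)+O(\|y\|^2+\eps).
\]
The remainder is supported on the constraints of $[0,H]$. By (F2), there is a direction $d$ supported on the variables of $[0,H]$ with
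\begin{equation}\label{eq:d}
Ad=(0,\xi),\qquad\|d+y\|=O(\|y\|^2+\eps).
\end{equation}

\emph{Step 3: splitting the direction among the windows.} For $0\le i<M$, define $d^i$ as follows. It agrees with $d$ on the inputs before time $p_{i+1}$ and on the states up to time $p_{i+1}$. On the variables of the regular overlap $[p_{i+1},q_i]$, it is chosen so that the linearized constraints of the overlap vanish. This part can be taken of norm at most $C|d_{p_{i+1}}|$. All later entries are zero. Then $Ad^i$ is the restriction of $Ad$ to the constraints owned by windows $0,\dots,i$.

Put $d^{-1}:=0$, $d^M:=d$ and $v^i:=d^i-d^{i-1}$. Each $v^i$ is supported on the variables of $I_i$, and
\begin{equation}\label{eq:split}
\sum_{i=0}^Mv^i=d,\qquad\sum_{i=0}^M\|v^i\|^2\le C\|d\|^2,\qquad Av^i=(0,\xi^i)\ \text{ with }0\le\xi^i\le\xi.
\end{equation}

\emph{Step 4: summing the window inequalities.} Fix $\theta\in(0,1)$. Uniformly in $i$, the vector $\Phi(z+\theta v^i)-\Phi(z)-\theta Av^i$ has norm $o(1)\|v^i\|$. By (F4), there is a further change $y^i$ of the variables of $I_i$, with $\|y^i\|\le o(1)\|v^i\|+C|\chi^i|$, such that $z':=z+\theta v^i+y^i$ satisfies
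\[
e(z')=0,\qquad c(z')=c(z)+\theta\xi^i-\chi^i.
\]
This $z'$ is admissible. Using (F3) and $\lambda^\top\xi^i\ge0$, we obtain
\[
-\tau<J(z')-J(z)\le\theta\langle\nabla L(z),v^i\rangle+C\theta^2\|v^i\|^2+o(1)\Bigl(\|v^i\|^2+\sum_{t\in I_i}|y_t|^2\Bigr)+C|\chi^i|,
\]
where $C$ does not depend on $\theta$. By~\eqref{eq:Lag}, \eqref{eq:LGamma} and~\eqref{eq:d},
\[
\langle\nabla L(z),d\rangle=-2\Gamma+o(\|y\|^2)+\err,\qquad\|d\|^2\le C\|y\|^2+o(\eps).
\]
Sum the window inequalities over $i\le M$, and use~\eqref{eq:split} and $(M+1)\tau\le H\tau=o(\eps)$. This gives
\[
2\theta\Gamma\le(C\theta^2+o(1))\|y\|^2+\err.
\]
Choose $\theta$ with $C\theta<c_0$. By~\eqref{eq:growth}, the right side is eventually at most $\theta c_0\|y\|^2+\err\le\theta\Gamma+\err$. Therefore $\Gamma\le C\gamma+o(\eps)$.
\end{proof}

\end{document}
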